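# A Short Convergence Proof for Tabular Categorical Adaptive Distributional Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributional double Q-learning (ADDQ) counters overestimation by mixing the updates of Q- and double Q-learning. Birr, Bîrsan and Döring proved that its tabular categorical version converges on finite discounted MDPs. They assume Robbins-Monro step sizes, a grid covering all returns, a fair coin selecting the updated table, and two mixing weights that depend on the past and agree asymptotically. The means then converge to $Q^*$, and the distributions converge if the optimal policy is unique. We give a short, self-contained proof consisting of one martingale argument and three deterministic estimates. The same proof allows any asymptotic gap between the weights below $(1-\gamma)/\gamma$, where $\gamma$ is the discount factor. For $\gamma\ge 1/2$, a two-state example shows that this bound is sharp.

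## 1 Introduction

Q-learning bootstraps from a maximum of noisy estimates and therefore tends to overestimate. Double Q-learning (van Hasselt, 2010) keeps two tables, selects an action with one and evaluates it with the other. ADDQ (Birr et al., 2024) stores return distributions in both tables and interpolates between the two updates with data-dependent weights. Its main theoretical guarantee, Theorem 1 of Birr et al., 2024, is almost sure convergence in the tabular categorical setting.

The existing proof has several layers. Following van Hasselt, 2010, it applies a stochastic approximation lemma of Singh et al., 2000 twice to treat the means. Following Rowland et al., 2018, it then couples ADDQ with a second algorithm that evaluates the optimal policy. This takes two more applications of the lemma, Hilbert space expansions of the squared Cramér distance, and a result on randomly thinned step sizes. The later version by Döring et al., 2025 states the same theorem and names the same ingredients. We know of no other proof. Related analyses treat different algorithms: Regehr and Ayoub, 2021 give an elementary proof for ordinary Q-learning, Xiong et al., 2020 give rates for scalar double Q-learning, and Kaya and Hashemi, 2026 give rates for categorical policy evaluation.

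We give a proof (Appendix A) that (i) treats means and distributions through a single error recursion, with no second algorithm and no coupling, (ii) cites no stochastic approximation theorem, using only martingale convergence, Banach's fixed point theorem and the Bellman equation, and (iii) weakens the condition on the weights while keeping the other assumptions.

Several ideas are borrowed. Showing first that the two tables agree is due to van Hasselt, 2010. Using the means to freeze the greedy policy is due to Rowland et al., 2018, who also note that the projected Bellman operator contracts in the 1-Wasserstein distance. That the projection preserves means appears in Lyle et al., 2019. We evaluate the sampling noise at the fixed point, as in Wainwright, 2019. Our averaging lemma is a simple form of the classical noise-removal argument (Jaakkola et al., 1994; Tsitsiklis, 1994; see Belomestny et al., 2026 for a version with martingale tails). What we add is the arrangement: one measure-valued recursion for both tables, read through three seminorms.

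## 2 Setting and heuristics

Consider an MDP with finite state and action spaces, and write $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$. Playing $x$ produces a bounded reward and a next state $(R,S')$ with law $p(\cdot\,;x)$. The corresponding expectation is $\mathbb E_x$. For $\gamma\in(0,1)$, the optimal values $Q^*$ solve the Bellman equation

$$Q^*(x)=\mathbb E_x\big[R+\gamma\max_a Q^*(S',a)\big],$$

and every policy that is greedy for $Q^*$ is optimal (Bertsekas and Tsitsiklis, 1996).

The idea of the proof is easiest to see for ordinary Q-learning. Each entry of $Q_t-Q^*$ is a running average of centred noise and of the terms

$$\gamma\big(\max_a Q_t(S_{t+1},a)-\max_a Q^*(S_{t+1},a)\big).$$

The noise averages out, and an average is asymptotically no larger than the terms being averaged. Hence $\limsup\|Q_t-Q^*\|_\infty\le\gamma\limsup\|Q_t-Q^*\|_\infty$, which forces bounded iterates to converge.

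This reasoning works for vectors and for any seminorm. It applies to ADDQ because updating a table with probability $1/2$ amounts to always updating it with half the step size, plus more centred noise. The pair of tables is thus a single running average. We measure it first by the disagreement of the means, then by the error of the means, and finally by the error of the distributions.

## 3 Convergence of tabular categorical ADDQ

Fix atoms $\theta_1<\dots<\theta_m$, put $I=[\theta_1,\theta_m]$, and let $\mathcal F_{C,m}$ be the set of probability measures on the atoms. The categorical projection of a finite signed measure $\mu$ on $I$ is $\Pi_C\mu=\int\Pi_C\delta_y\,\mu(dy)$, where

$$\Pi_C\delta_y=\frac{\theta_{i+1}-y}{\theta_{i+1}-\theta_i}\,\delta_{\theta_i}+\frac{y-\theta_i}{\theta_{i+1}-\theta_i}\,\delta_{\theta_{i+1}},\qquad y\in[\theta_i,\theta_{i+1}].\tag{1}$$

With $b_{r,\gamma}(y)=r+\gamma y$ and $\#$ denoting push-forward, we abbreviate the projected target and the mean by

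$$\Phi_r\mu=\Pi_C(b_{r,\gamma}\#\mu),\qquad M\mu=\int y\,\mu(dy).$$

A *table* $\eta$ assigns a probability measure on $I$ to each $x\in\mathcal X$. The distance $\bar\ell_2(\eta,\eta')$ is the maximum over $x$ of the $L^2$ distance between the distribution functions of $\eta(x)$ and $\eta'(x)$.

ADDQ maintains two tables $\eta^A_t,\eta^B_t$ with means $Q^z_t(x)=M\eta^z_t(x)$. For $z\in\{A,B\}$, let $z'$ denote the other label.

**Algorithm 1** (round $t$ of ADDQ; Birr et al., 2024)

1. Choose a pair $x_t$ and a step size $\alpha_t(x_t)\in[0,1]$. Put $\alpha_t(x)=0$ for $x\ne x_t$.
2. Given the history so far, draw $(R_t,S_{t+1})$ from $p(\cdot\,;x_t)$.
3. For $z\in\{A,B\}$, choose $a^z_t\in\arg\max_aQ^z_t(S_{t+1},a)$ and a weight $\beta^z_t\in[0,1]$, and form
$$\nu^z_t=\beta^z_t\,\eta^z_t(S_{t+1},a^z_t)+(1-\beta^z_t)\,\eta^{z'}_t(S_{t+1},a^z_t).$$
4. Toss a coin $Y_t\in\{A,B\}$ and set, for all $x$ and $z$,
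$$\eta^z_{t+1}(x)=\eta^z_t(x)+\alpha_t(x)\mathbf 1_{\{Y_t=z\}}\big(\Phi_{R_t}\nu^z_t-\eta^z_t(x)\big).\tag{2}$$

An implementation computes only the mixture selected by the coin. Let $\mathcal F_t$ and $\mathcal G_t$ be the $\sigma$-algebras of the whole history after lines 1 and 3 of round $t$, so that $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$.

**Theorem 1.** *Run Algorithm 1 from any fixed tables $\eta^A_0,\eta^B_0$, and assume:*

*(i) almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$;*

*(ii) all rewards lie in $[R_{\min},R_{\max}]$, where $\theta_1\le\frac{R_{\min}}{1-\gamma}$ and $\frac{R_{\max}}{1-\gamma}\le\theta_m$;*

*(iii) each coin $Y_t$ is fair and independent of $\mathcal G_t$;*

*(iv) the weights $\beta^A_t,\beta^B_t$ are $\mathcal G_t$-measurable, and almost surely*

$$\kappa:=\limsup_{t\to\infty}|\beta^A_t-\beta^B_t|<\frac{1-\gamma}{\gamma}.$$

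*Then $Q^A_t\to Q^*$ and $Q^B_t\to Q^*$ almost surely. When the optimal policy $\pi^*$ is unique, there is moreover a table $\eta^*_C\in\mathcal F_{C,m}^{\mathcal X}$ with greedy policy $\pi^*$ such that $\bar\ell_2(\eta^z_t,\eta^*_C)\to0$ almost surely for $z=A,B$.*

Theorem 1 of Birr et al., 2024 is the case $\kappa=0$. Their statement calls the choice of table random, and their proof specifies a fair coin. Their appendix allows the weights to depend on the next state and the greedy actions, and so does (iv). The initial measures need not be categorical. For $\gamma<1/2$, the inequality in (iv) holds for all weights.

The next result, proved in Appendix B, shows that the bound in (iv) is sharp. It also shows that the original theorem cannot be read as allowing arbitrary biased coins, or weights that see the current toss. The proof of Theorem 1 does not use it.

**Proposition 2.** *In each of the following cases there is an example satisfying (i) and (ii) in which, almost surely, $Q^A_t\not\to Q^*$.*

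*(a) Condition (iii) holds, and the weights are $\mathcal G_t$-measurable with $|\beta^A_t-\beta^B_t|=\kappa$ for all $t$. Here $\gamma\in[\frac12,1)$ and $\kappa\in[\frac{1-\gamma}{\gamma},1]$ may be prescribed.*

*(b) Condition (iii) holds and $\beta^A_t=\beta^B_t$, but this common weight is chosen after $Y_t$ is seen.*

*(c) Condition (iv) holds with $\beta^A_t=\beta^B_t$, and $Y_t$ is independent of $\mathcal G_t$, but $\mathbb P(Y_t=A)=0.999$.*

## 4 Summary and limitations

Under the assumptions of Theorem 1, convergence of ADDQ follows from one inequality: in every seminorm, the error of the tables is asymptotically at most the error of their targets. The argument gives no rates and does not cover the quantile variant or function approximation. Like the original theorem, it does not assert convergence of the distributions when several policies are optimal. The counterexamples are worst-case constructions. The tabular weight rule proposed by Birr et al., 2024 has $\beta^A_t=\beta^B_t$, fixed before the toss, and satisfies (iv).

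## A Convergence proof

**Notation.** By (2), all iterates are probability measures in the linear span of the $\delta_{\theta_i}$ and the finitely many initial measures. Let $V$ be the finite-dimensional space of measures of total mass zero in this span. We equip it with the 1-Wasserstein norm

$$\|\mu\|=\sup\Big\{\int f\,d\mu\ :\ f\colon I\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$

A difference of two probability measures has norm at most $L:=\theta_m-\theta_1$.

**Lemma 3** (Projected targets). *Assume (ii) and let $r\in[R_{\min},R_{\max}]$. For every probability measure $\nu$ on $I$ and every $\mu\in V$,*

$$M\Phi_r\nu=r+\gamma M\nu\qquad\text{and}\qquad\|\Phi_r\mu\|\le\gamma\|\mu\|.$$

*Proof.* By (ii), $r+\gamma I\subseteq I$. So $\Phi_r$ is well defined and linear, and it preserves total mass. Let $\bar f$ be the piecewise linear function agreeing with $f$ at the atoms. By (1), every finite signed measure $\mu$ on $I$ satisfies

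$$\int f\,d(\Phi_r\mu)=\int\bar f(r+\gamma y)\,\mu(dy).$$

For $f(y)=y$ we have $\bar f=f$, which gives the first claim. If $f$ is 1-Lipschitz, all slopes of $\bar f$ lie in $[-1,1]$. Then $y\mapsto\bar f(r+\gamma y)$ is $\gamma$-Lipschitz, which gives the second. □

**Lemma 4** (Averaging). *Let random vectors in a finite-dimensional normed space satisfy*

$$e_{t+1}=(1-\lambda_t)e_t+\lambda_t(u_t+\xi_t).$$

*Suppose that $\lambda_t\in[0,1]$ is $\mathcal F_t$-measurable, with $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$ almost surely. Suppose that the $\xi_t$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Then almost surely, for every seminorm $N$,*

$$\limsup_tN(e_t)\le\limsup_tN(u_t).$$

*Proof.* A real square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams, 1991, Section 12.13). Applied to each coordinate, this shows that $\sum_t\lambda_t\xi_t$ converges almost surely. Fix an outcome for which it converges and $\sum_t\lambda_t=\infty$.

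The tails $\rho_t=\sum_{k\ge t}\lambda_k\xi_k$ tend to zero, and so does $N(\rho_t)$, because the dimension is finite. The vectors $y_t=e_t+\rho_t$ satisfy

$$y_{t+1}=(1-\lambda_t)y_t+\lambda_t(u_t+\rho_t).$$

Let $c>\limsup_tN(u_t)$. From some time $T$ on we have $N(u_t+\rho_t)\le c$, and hence

$$N(y_{t+1})-c\le(1-\lambda_t)\big(N(y_t)-c\big).$$

Since $\prod_{t\ge T}(1-\lambda_t)=0$, iterating gives $\limsup_tN(e_t)=\limsup_tN(y_t)\le c$. □

*Proof of Theorem 1.*

**Step 1: One recursion for both tables.** Fix a deterministic policy $\pi^*$ that is greedy for $Q^*$. Consider the equation

$$\eta(x)=\mathbb E_x\big[\Phi_R\,\eta(S',\pi^*(S'))\big],\qquad x\in\mathcal X.\tag{3}$$

By Lemma 3, the right-hand side defines a $\gamma$-contraction of the compact set $\mathcal F_{C,m}^{\mathcal X}$ in the metric $\max_x\|\eta(x)-\eta'(x)\|$. Let $\eta^*_C$ be its fixed point. By Lemma 3 again, the means of $\eta^*_C$ solve $q(x)=\mathbb E_x[R+\gamma q(S',\pi^*(S'))]$, and so does $Q^*$. Any two solutions satisfy $\|q-q'\|_\infty\le\gamma\|q-q'\|_\infty$. Therefore $M\eta^*_C(x)=Q^*(x)$ for all $x$.

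Put $\nu^*_t=\eta^*_C(S_{t+1},\pi^*(S_{t+1}))$, write $\mathbf 1_{\{Y_t=z\}}=\frac12(1+\sigma^z_t)$ with $\sigma^z_t=\pm1$, and define the following elements of $V$:

$$
\begin{aligned}
e^z_t(x)&=\eta^z_t(x)-\eta^*_C(x),\\
u^z_t&=\Phi_{R_t}(\nu^z_t-\nu^*_t),\\
\xi^z_t&=\big[\Phi_{R_t}\nu^*_t-\eta^*_C(x_t)\big]+\sigma^z_t\big[\Phi_{R_t}\nu^z_t-\eta^z_t(x_t)\big].
\end{aligned}
$$

Then $u^z_t+\xi^z_t-e^z_t(x_t)=(1+\sigma^z_t)\big[\Phi_{R_t}\nu^z_t-\eta^z_t(x_t)\big]$. Since $\alpha_t(x)=0$ for $x\neq x_t$, the update (2) reads, for every $x$,

$$e^z_{t+1}(x)=\Big(1-\frac{\alpha_t(x)}2\Big)e^z_t(x)+\frac{\alpha_t(x)}2\,\big(u^z_t+\xi^z_t\big).$$

The noise $\xi^z_t$ is $\mathcal F_{t+1}$-measurable and has norm at most $2L$. Its first term is centred given $\mathcal F_t$, by (3). Its second term is a $\mathcal G_t$-measurable vector times an independent fair sign, so it is centred too.

Both tables now have the same step size, so Lemma 4 applies to the pair in $V\times V$, for each of the finitely many $x$. Almost surely, for every seminorm $N$ on $V\times V$,

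$$\limsup_t\,\max_xN\big(e^A_t(x),e^B_t(x)\big)\le\limsup_tN\big(u^A_t,u^B_t\big).\tag{4}$$

The rest is deterministic. Fix an outcome satisfying (4) and (iv). We show in turn that

$$D_t=\|Q^A_t-Q^B_t\|_\infty,\qquad\Delta_t=\max_z\|Q^z_t-Q^*\|_\infty,\qquad W_t=\max_{z,x}\|e^z_t(x)\|$$

tend to zero. All three are bounded by $L$, so their upper limits are finite.

**Step 2: The two means agree in the limit.** In round $t$, write $q^z=Q^z_t(S_{t+1},\cdot)$, $q^*=Q^*(S_{t+1},\cdot)$ and $d=q^A-q^B$. Lemma 3 gives $Mu^z_t=\gamma(M\nu^z_t-\max q^*)$. By the definition of the mixtures,

$$M\nu^A_t=\max q^A-(1-\beta^A_t)\,d(a^A_t),\qquad M\nu^B_t=\max q^B+(1-\beta^B_t)\,d(a^B_t).\tag{5}$$

Since $\max q^A-\max q^B\le d(a^A_t)$, subtracting yields

$$M\nu^A_t-M\nu^B_t\le\beta^A_t\,d(a^A_t)-(1-\beta^B_t)\,d(a^B_t)\le(1+\beta^A_t-\beta^B_t)\,D_t.$$

The resulting bound also holds with $A$ and $B$ exchanged, so $|Mu^A_t-Mu^B_t|\le\gamma(1+|\beta^A_t-\beta^B_t|)D_t$. With $N(\mu^A,\mu^B)=|M\mu^A-M\mu^B|$, inequality (4) gives

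$$\limsup_tD_t\le\gamma(1+\kappa)\limsup_tD_t.$$

By (iv), $\gamma(1+\kappa)<1$. Hence $D_t\to0$.

**Step 3: The means converge to $Q^*$.** By (5),

$$|Mu^z_t|\le\gamma\big(|\max q^z-\max q^*|+D_t\big)\le\gamma(\Delta_t+D_t).$$

With $N(\mu^A,\mu^B)=\max_z|M\mu^z|$, inequality (4) and Step 2 give $\limsup_t\Delta_t\le\gamma\limsup_t\Delta_t$. Hence $\Delta_t\to0$, which is the first assertion.

**Step 4: The distributions converge.** Suppose that the optimal policy is unique. Then $\pi^*(s)$ is the only maximiser of $Q^*(s,\cdot)$ for each $s$, so $\pi^*$ is the greedy policy of $\eta^*_C$. By Step 3 and finiteness of $\mathcal X$, we have $a^A_t=a^B_t=\pi^*(S_{t+1})$ for all large $t$. For these $t$, with $x'=(S_{t+1},\pi^*(S_{t+1}))$, Lemma 3 yields

$$\|u^z_t\|\le\gamma\|\nu^z_t-\nu^*_t\|=\gamma\big\|\beta^z_t\,e^z_t(x')+(1-\beta^z_t)\,e^{z'}_t(x')\big\|\le\gamma W_t.$$

With $N(\mu^A,\mu^B)=\max_z\|\mu^z\|$, inequality (4) gives $\limsup_tW_t\le\gamma\limsup_tW_t$. Hence $W_t\to0$. The $L^2$ norm of the distribution function is another norm on the finite-dimensional space $V$, so $\bar\ell_2(\eta^z_t,\eta^*_C)\to0$ as well. □

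## B Tabular counterexamples

*Proof of Proposition 2.*

**(a) Unequal weights.** Let $\mathcal S=\mathcal A=\{1,2\}$. Action $j$ leads to state $j$ and earns $r(s,j)=-\mathbf 1_{\{s\ne j\}}$, so $Q^*=r$. Take $I=[-\frac1{1-\gamma},0]$, and cycle through the four pairs with step size $1/(t+1)$.

Put $c=\gamma/(1-\gamma\kappa)$. Then $c=\gamma(1+\kappa c)$ and $1\le c\le\frac\gamma{1-\gamma}$. The values

$$\tilde Q^A(s,j)=r(s,j)-c\,\mathbf 1_{\{j=1\}},\qquad\tilde Q^B(s,j)=r(s,j)-c\,\mathbf 1_{\{j=2\}}$$

lie in $I$, so we may start from categorical tables with these means. Use the weights $(\tilde\beta^A,\tilde\beta^B)=(1-\kappa,1)$ when action 1 is played and $(1,1-\kappa)$ when action 2 is played. Ties, which occur only for $c=1$, are broken in favour of changing state.

Suppose action 1 is played in state $s$. At the next state, $\tilde Q^A(1,\cdot)=(-c,-1)$ and $\tilde Q^B(1,\cdot)=(0,-1-c)$. Thus $A$ selects action 2 and $B$ selects action 1. The two targets have means

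$$r(s,1)-\gamma(1+\kappa c)=\tilde Q^A(s,1)\qquad\text{and}\qquad r(s,1)=\tilde Q^B(s,1).$$

Action 2 is symmetric. So the means never change, and $\|Q^A_t-Q^*\|_\infty=c$ for all $t$.

**(b) Weights that see the coin.** In (a), overwrite the unused weight by the used one after each toss. The two weights become equal, and the iterates are unchanged.

**(c) A biased coin.** Take the example in (a) with $\gamma=2/3$ and $\kappa=1$, so that $c=2$ and $I=[-3,0]$. Add to the state a bit that flips at every transition, so that no state is its own successor. Start from the means $\tilde Q^A,\tilde Q^B$ and use step size $1/(t+1)$. Call the tables *trapped* if all their means are within $1/4$ of the initial ones.

Suppose the tables are trapped, and fix a pair $x$. The greedy actions are those of (a), since the initial action gaps are at least 1. Hence the mean $\tau^z$ of the target for table $z$ at $x$, computed with weight $\tilde\beta^z(x)$, is within $\gamma/4=1/6$ of $\tilde Q^z(x)$. It stays constant as long as only $x$ is updated.

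A *$z$-phase* updates $x$ repeatedly, with both weights equal to $\tilde\beta^z(x)$, until the step sizes applied to table $z$ sum to at least 5. Every phase ends almost surely, because $\sum_t(\mathbf 1_{\{Y_t=z\}}-\mathbb P(Y_t=z))/(t+1)$ converges and the harmonic series diverges. At the end of the phase, $|Q^z(x)-\tau^z|\le3e^{-5}<1/24$.

A *trial* is a $B$-phase followed by an $A$-phase. In the $A$-phase, the step sizes applied to $A$ sum to at most 6. Whether a round belongs to this phase is decided before its toss. So, given the history before the phase, the step sizes applied to $B$ have expected sum at most $6/999$. Each update moves $Q^B(x)$ by at most three times its step size. By Markov's inequality, $Q^B(x)$ moves by more than $1/24$ during the phase with conditional probability at most $24\cdot18/999<1/2$. Otherwise both means end within $1/6+1/12=1/4$ of their initial values, and the tables are trapped again.

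Repeat trials at $x$ until one ends with trapped tables, which happens almost surely. Then move to the next pair in a fixed cyclic order. Every pair receives total step size at least 10 per cycle, and the squared step sizes are summable, so (i) holds. The tables are trapped infinitely often, and at those times $\|Q^A_t-Q^*\|_\infty\ge7/4$. □
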